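# An Incompressibility Law for Feature Learning in ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature learning is often pictured as compression: a trained layer amplifies the directions that matter and suppresses the others. We ask how much suppression is possible at the equilibrium of noisy gradient descent, whatever the task. For a ReLU layer the answer is a law of volume. Measure the second moment of its pre-activations (the pre-kernel) against the kernel it receives from upstream (the post-kernel). The geometric mean of the $d$ resulting eigenvalues cannot fall appreciably below $p^{2/d}$, where $p$ is the probability that an untrained neuron is silent on the training set. For the last hidden layer under square loss the threshold is $1$. We prove this for a single sampled network, at any depth and any strength of feature learning, once the width is large compared with the squared sample size. No mean-field or Gaussian approximation is used. For two-layer networks the law is the only restriction: a limiting weight spectrum is attainable if and only if its mean logarithm is non-negative. Sigmoidal layers escape the law, and we compute their compression exactly in a teacher–student model.

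## 1 Introduction

A network trained by gradient descent with weight decay and white noise equilibrates to a Bayesian posterior. Seroussi, Naveh and Ringel [1] describe this equilibrium by two matrices per layer. The *post-kernel* $Q^{(l)}$ is the covariance that the pre-activations of layer $l$ would have if its weights were untrained. The *pre-kernel* $K^{(l)}$ is the second moment they actually have. The equations of state of [1] predict this pair for a given data set.

In a teacher–student experiment, those authors found that one eigenvalue of the input weight covariance grew while all the others kept their untrained value. They remarked that the network had learned a feature without compressing its input. They also suggested that their framework can accommodate many weight spectra, such as those seen in practice [2]. Both remarks invite the inverse question: *as the task varies, which pre-kernels can a layer have?* We show that:

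1. A wide ReLU layer cannot shrink the volume of its pre-activations below an explicit threshold. Beyond the threshold, the lower tail of $\det K^{(l)}/\det Q^{(l)}$ is, to leading exponential order, no heavier than in an untrained layer (Theorem 1). In two-layer networks this rules out the suppression of task-irrelevant directions already at widths large compared with the sample size (Theorem 2).
2. There is no other restriction on the limiting spectrum of a two-layer network. Any fraction of the directions can be shrunk, provided the others expand enough to restore the volume (Theorem 3).
3. The law fails for the erf activation used in [1]. In a stronger feature learning regime, an erf student suppresses the directions orthogonal to its teacher by an explicit factor (Theorem 4).

Compression has mostly been discussed for training dynamics. In the information bottleneck debate [3], Saxe et al. [4] observed it for tanh and not for ReLU, using mutual information. Paccolat et al. [5] studied the growth of informative weights relative to uninformative ones. Our notion is that of [1], which compares a trained variance with its prior value.

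At equilibrium, it is now understood that neurons can split into specialized and prior-like populations [6–8], in different ways for ReLU and sigmoidal units [7]. Non-Gaussian kernel equations and large deviation principles are available for fixed data at infinite width [9–11]. To our knowledge, none of these works gives a task-independent inequality between the two kernels.

Two results are closer. Kobialka et al. [12] prove exact relations between the expected weight norms of adjacent ReLU layers, and argue through a Laplace approximation that flat directions keep their prior variance. A norm identity, however, allows all eigenvalues but one to collapse. Jacot et al. [13] use Carathéodory's theorem to show that, at zero temperature, $n(n+1)$ neurons suffice to reproduce both kernels of a layer on $n$ samples. Our proof is a positive-temperature counterpart, which tracks the phase-space volume gained by removing neurons. It also borrows particle insertion from the theory of liquids [14] and leverage scores from subset selection [15]. The term "incompressibility" is taken from estimates for the Laughlin liquid [16].

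### 1.1 Problem Statement

Consider a feed-forward network with independent centered Gaussian priors, identically distributed across the neurons of each layer, trained on $n$ points. Fix a hidden layer of width $N$ with activation $\phi$, and **condition on all upstream weights**.

Absorb the prior variances and the bias, if any, into the inputs of the layer, and discard weight components orthogonal to these inputs. The pre-activations of neuron $j$ are then $h_j=Xw_j$. Here $X\in\mathbb R^{n\times d}$ has rank $d$ and rows $x_\mu$, and the $w_j$ are standard Gaussian vectors under the prior. The empirical post-kernel and pre-kernel are

$$\tilde Q=XX^{\mathsf T},\qquad \tilde K=X\tilde\Sigma X^{\mathsf T},\qquad \tilde\Sigma=\frac1N\sum_{j=1}^N w_jw_j^{\mathsf T}.$$

Our main object is the *volume ratio*

$$V=(\det\tilde\Sigma)^{1/d}.$$

It equals $(\det\tilde K/\det\tilde Q)^{1/n}$ when $\tilde Q$ is invertible, and it is close to $1$ in a wide untrained layer.

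Given the $w_j$, the next layer's pre-activations are Gaussian under the prior, with covariance determined by $G=\sum_j\phi(h_j)\phi(h_j)^{\mathsf T}$. Integrating out everything downstream therefore gives the exact posterior

$$\mathbb P(dw)=\frac1{Z_N}\,\mathcal L(G)\prod_{j=1}^N\frac{e^{-|w_j|^2/2}}{(2\pi)^{d/2}}\,dw_j. \tag{1}$$

The labels, the loss, the temperature and the later layers enter only through $\mathcal L$. We allow **any** bounded measurable $\mathcal L\ge0$ with $Z_N>0$. Convolutional layers are included, with channels as neurons and patches as the rows of $X$. Prior expectations are denoted by $\mathbb E_0$.

Two label-independent quantities will appear. The first is the *silence probability*

$$p=\Pr\{h_\mu\le0\text{ for all }\mu\},\qquad h\sim\mathcal N(0,\tilde Q).$$

The second concerns the last hidden layer under square loss. There the outputs and the likelihood are

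$$f=\frac{\sigma_L}{\sqrt N}\sum_{j=1}^N a_j\phi(Xw_j),\qquad e^{-|f-y|^2/2\sigma^2}, \tag{2}$$

with standard Gaussian $a_j$. We set

$$\gamma=\tfrac12\log\det(I_n+Q_0/\sigma^2),\qquad Q_0=\sigma_L^2\,\mathbb E_0[\phi(Xw)\phi(Xw)^{\mathsf T}].$$

For given $X$, this does not depend on $N$ in either the standard scaling or the mean-field (MF) scaling $\sigma_L^2,\sigma^2\propto1/N$. In general $\gamma\le\frac n2\log(1+\operatorname{Tr}Q_0/n\sigma^2)$.

Finally, we write

$$\mathcal I(\theta)=\theta-1-\log\theta,\qquad \varepsilon(\kappa,\theta)=54\sqrt\kappa\,\log\frac1{\kappa\theta}.$$

## 2 Results

### 2.1 A Volume Law for Pre-Kernels

The mechanism is visible in the mean-field action of [1], before the Gaussian approximation is made. There a neuron has law $\pi\propto e^{-U}$, with

$$U(h)=\tfrac12h^{\mathsf T}Q^{-1}h+\tfrac12\phi(h)^{\mathsf T}A\,\phi(h),$$

where the symmetric matrix $A$ carries the downstream feedback. Suppose that $\pi$ is normalizable, with finite second moment $K$.

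For ReLU, $U$ is homogeneous of degree two. Hence $\int e^{-tU}=t^{-n/2}\int e^{-U}$, and the mean of $U$ is $n/2$ for every $A$. The entropy of $\pi$ is therefore $\frac12\log\det(2\pi eQ)+\log z$, where $z$ is the average of $e^{-\phi^{\mathsf T}A\phi/2}$ under $\mathcal N(0,Q)$. Comparing this with the entropy of $\mathcal N(0,K)$ gives

$$\frac12\log\frac{\det K}{\det Q}=\log z+D_{\rm KL}\big(\pi\,\|\,\mathcal N(0,K)\big).$$

A silent neuron feels no feedback, so $z\ge p$. Thus $\det K\ge p^2\det Q$.

This calculation assumes that the neurons decouple, which can fail when a few of them carry the task. Our main result needs no such assumption.

**Theorem 1 (incompressibility).** *Let $\kappa=(n^2+n+2)/N\le10^{-3}$ and $0<\theta<1$.*

*(a) For a ReLU layer and any posterior of the form (1),*

$$\mathbb P\big(V\le\theta\,p^{2/d}\big)\le\exp\Big(-\frac{Nd}2\big[\mathcal I(\theta)-\varepsilon(\kappa,\theta)\big]\Big).$$

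*(b) For the last hidden layer (2), with any positively homogeneous $\phi$ and any labels,*

$$\mathbb P(V\le\theta)\le\exp\Big(\gamma-\frac{Nd}2\big[\mathcal I(\theta)-\varepsilon(\kappa,\theta)\big]\Big).$$

The proof is given in the Methods. The width condition does not make the layer lazy, because $\mathcal L$ and the labels may depend on $N$ arbitrarily. The theorem covers MF scaling, labels of any size, and posteriors with coexisting phases.

The rate cannot be improved. In an untrained layer $V\le\operatorname{Tr}\tilde\Sigma/d$, which has the law of $\chi^2_{Nd}/Nd$. By Cramér's theorem this is at most $\theta$ with probability $\exp(-\frac{Nd}2[\mathcal I(\theta)+o(1)])$.

The threshold in (a) can be bounded in two common situations (Supp. Mat. 1).

* If a unit vector $e$ satisfies $e\cdot x_\mu\ge c|x_\mu|$ for all $\mu$, with $c>0$, then $\log(1/p)=O(c^{-2}\log n)$. This includes layers with biases and inputs of bounded norm. For fixed $c$ and $d\gg\log n$, the threshold is $1-o(1)$.
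* If the preceding layer is also ReLU and $\tilde Q$ is invertible, the threshold is at least $1/4$.

Some dependence on $p$ is unavoidable. For $X=I_n$ and $\mathcal L=\mathbf 1\{G=0\}$, the weights are independent half-normal variables. Then $V\to1-2/\pi$ as $N\to\infty$ followed by $n\to\infty$, while the threshold is $1/4$.

For general $\mathcal L$, a width of order $n^2$ is also necessary (Supp. Mat. 2).

**Proposition 1.** *For every $q\ge3$ there is a ReLU layer with $n=6q$, $d=2q+1$, $N=n^2/36$ and $\log(1/p)=O(\log n)$ with the following property. For every $\theta>0$, some $\mathcal L$ forces $V\le\theta$ almost surely.*

### 2.2 Task-Irrelevant Directions: Two-Layer Networks

We return to the notion of compression in [1]. Take the two-layer network (2) with inputs in $\mathbb R^d$, which need not span that space. Let $E$ be a subspace of codimension $k$, possibly depending on the data, such as the orthogonal complement of a teacher's weights. With $P_E$ the orthogonal projection onto $E$, the mean variance on $E$ in units of the prior variance is

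$$v_E=\frac{\operatorname{Tr}(P_E\tilde\Sigma)}{d-k}.$$

**Theorem 2.** *Let $\phi$ be positively homogeneous. Consider any sequence of problems with $d\to\infty$ and*

$$\frac Nn\to\infty,\qquad \gamma=o(Nd),\qquad (k+1)\log\Big(d+\frac{|y|^2}{N\sigma^2}\Big)=o(d).$$

*Then, for each fixed $0<\theta<1$,*

$$\mathbb P(v_E\le\theta)\le\exp\Big(-\frac{Nd}2\big[\mathcal I(\theta)-o(1)\big]\Big).$$

The proof is in Supp. Mat. 3. When there are boundedly many relevant directions, a wide ReLU network could suppress the others only if $|y|^2/N\sigma^2$ were exponentially large in $d$.

### 2.3 The Spectra That Training Can Produce

One might hope to strengthen the law to $K\succeq Q$. This is false, and the determinant is the only obstruction.

Call a probability measure $\nu$ on $(0,\infty)$ with finite mean *attainable* if there is a sequence of two-layer ReLU problems (2) such that:

* the inputs span $\mathbb R^d$, and $d\to\infty$, $N/n^2\to\infty$ and $\gamma=o(Nd)$;
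* $\operatorname{Tr}\tilde\Sigma/d$ is bounded in probability;
* the eigenvalue distribution of $\tilde\Sigma$ converges weakly to $\nu$, in probability.

The trace condition prevents a few exponentially large outliers from hiding the volume.

**Theorem 3.** *(a) Let $\Lambda\succ0$ be a $d\times d$ matrix, $\eta=(\det\Lambda)^{-1/2}$ and $0<\epsilon<1$. There is a finite data set, with unit inputs spanning $\mathbb R^d$, on which the ReLU network (2) with $\sigma_L^2=\sigma^2=1/N$ satisfies $\tilde\Sigma\to\Sigma$ in probability as $N\to\infty$, where*

$$\frac{1-\epsilon}{1+\eta}\,\Lambda\preceq\Sigma\preceq(1+\epsilon)(\Lambda+\eta I_d).$$

*(b) A measure $\nu$ is attainable if and only if $\int\log\lambda\,d\nu(\lambda)\ge0$.*

The proof is in Supp. Mat. 4. For example, a task can divide half of the eigenvalues by ten and multiply the other half by ten. No task can divide half by ten and multiply the other half by only nine. Power laws with finite mean are attainable whenever their geometric mean is at least one.

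### 2.4 Analytical Solution of a Compressing Network: Erf Teacher and Student

The experiment in [1] used $\phi=\operatorname{erf}$, which is not homogeneous. We study its two-layer version with a smaller read-out variance:

$$f(x)=\frac1N\sum_{j=1}^N a_j\operatorname{erf}(w_j\cdot x),\qquad w_j\sim\mathcal N(0,I_d/d),\quad a_j\sim\mathcal N(0,\tau^2/d). \tag{3}$$

The inputs are independent $\mathcal N(0,I_d)$ vectors, and $y_\mu=\operatorname{erf}(w^*\cdot x_\mu)$ with $|w^*|=c>0$. The noise variance is $\sigma^2=n/(\beta Nd)$. Let $v=\frac1N\sum_j|w_j^\perp|^2$, where $\perp$ denotes the component orthogonal to $w^*$. Under the prior, $v\to1$.

**Theorem 4.** *Fix $c,\tau>0$, and set*

$$q_*=\min\Big\{1,\ \frac1{\tau\sqrt{c^2+\log(1+2c^2)}}\Big\},\qquad v_*=1-q_*\frac{2c^2}{1+2c^2}.$$

*For every $\epsilon>0$ there is a $\beta_0$ with the following property. For each fixed $\beta\ge\beta_0$, as $N$, $d$ and $n/d$ tend to infinity at any relative rates, $\mathbb P(|v-v_*|>\epsilon)\to0$ in probability over the data.*

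The proof is in Supp. Mat. 5. A fraction $q_*$ of the neurons specializes, and their transverse variance drops to $1/(1+2c^2)$. For $c=1$ and $\tau\le2/3$, all neurons specialize and $v_*=1/3$. Sharper teachers, with smaller $\tau$, give arbitrarily strong compression.

Now replace the student's activation in (3) by ReLU. Then $\gamma\le\operatorname{Tr}Q_0/2\sigma^2=O(\beta)$ and $|y|^2/N\sigma^2=O(\beta d)$. For $N\gg n$, Theorem 2 gives $v\ge1-o(1)$. With the same data, priors and temperature, the erf network compresses and the ReLU network does not.

The scaling in [1] corresponds to $\tau^2$ of order $d$, which lies outside Theorem 4. Inserting it formally gives $v_*\to1$, in line with the observation made there.

## 3 Discussion

We have found an inequality between the pre-kernel and the post-kernel of a ReLU layer that holds whatever the task. It resembles a thermodynamic stability condition, in that it constrains the equilibrium without solving for it. The reason is that a compressed layer can pass its work to fewer, larger neurons at no cost in loss or weight decay, and gain entropy by releasing the rest. An erf neuron cannot be rescaled without changing the function it computes, so this route is closed to it.

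The law is compatible with the relative compression of [5]. The ratio of relevant to irrelevant variance may be very large, but in the setting of Theorem 2 it arises through amplification. The law also constrains the layer diagnostic proposed in [1]. When the threshold is near $1$, the logarithms of the eigenvalues of $Q^{-1}K$ have an essentially non-negative mean.

Several limitations remain. The results concern equilibrium, and the constants in Theorem 1 are far from optimized. The data sets in Theorem 3 may be very large. Widths $N\lesssim n$, as in the experiments of [1], are not covered by Theorems 1 and 2. Proposition 1 uses a specially designed likelihood, so it leaves open whether $N\gg n$ suffices for ordinary deep networks under square loss.

## 4 Methods

### 4.1 A General Inequality

Theorems 1 and 2 follow from one statement about Gaussian vectors tilted by a homogeneous statistic.

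Let $T:\mathbb R^d\to\mathbb R^D$ be continuous, with $T(tw)=t^2T(w)$ for $t>0$. Assume that $|w|^2$ is a linear function of $T(w)$. For a bounded measurable $\mathcal L\ge0$, put

$$S_m=\sum_{j\le m}T(w_j),\qquad Z_m=\mathbb E_0\,\mathcal L(S_m).$$

Let $\mathbb P$ have density $\mathcal L(S_N)/Z_N$ with respect to the standard Gaussian prior.

**Proposition 2.** *Suppose that $\kappa=(D+2)/N\le10^{-3}$ and that, for some $p\in(0,1]$ and $\gamma\ge0$,*

$$Z_m\le e^{\gamma}p^{-(N-m)}Z_N\qquad(0\le m\le N). \tag{4}$$

*Let $0<\theta<1$, and let $\Lambda(S)\succ0$ be a measurable matrix function with $\det\Lambda(S)\le\theta^dp^2$. Then the event*

$$\mathcal B=\Big\{\sum_jw_j^{\mathsf T}\Lambda(S_N)^{-1}w_j\le Nd\Big\}$$

*satisfies $\mathbb P(\mathcal B)\le\exp\big(\gamma-\frac{Nd}2[\mathcal I(\theta)-\varepsilon(\kappa,\theta)]\big)$.*

We prove this by mapping $\mathcal B$ to configurations of about $\theta N$ neurons with the same $S_N$, and computing the volume gained.

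### 4.2 Thinning a Layer

First we remove most terms of a sum and reweight the others almost uniformly, without changing the sum. Write $D'=D+2$.

**Lemma 1.** *Let $T_1,\dots,T_M\in\mathbb R^D$, let $z_i\ge0$ satisfy $\sum_iz_i\le M+1$, and let $m$ be an integer with $13D'\le m\le M$. There are a set $\mathcal A$ of $m$ indices and weights $\xi_i>0$, $i\in\mathcal A$, such that*

$$\sum_{\mathcal A}\xi_iT_i=\sum_{i=1}^MT_i,\qquad \sum_{\mathcal A}\xi_i=M, \tag{5}$$

$$\sum_{\mathcal A}\log\xi_i-\sum_{i\notin\mathcal A}z_i\ \ge\ \Psi:=(m-13D')\log\frac Mm-(M-m)-6D'. \tag{6}$$

*Proof.* Start with all indices active and $\xi_i=1$. We remove one index at a time at random, preserving (5).

Suppose that $t>m$ indices are active, and put $b_i=(\xi_iT_i,\xi_i,1)\in\mathbb R^{D'}$. Let $P$ be the orthogonal projection of $\mathbb R^t$ onto the row space of the matrix with columns $b_i$. Its diagonal entries $\ell_j$ sum to at most $D'$. Hence at least $t-5D'\ge t/2$ indices have $\ell_j\le1/5$. Choose $j$ uniformly among them.

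The $j$th column of $I_t-P$ is a linear dependence among the $b_i$. Thus

$$b_j=\sum_{i\ne j}c_ib_i,\qquad c_i=\frac{P_{ij}}{1-\ell_j},\qquad \sum_{i\ne j}c_i^2=\frac{\ell_j}{1-\ell_j}\le\frac54\ell_j\le\frac14.$$

The last coordinate gives $\sum_{i\ne j}c_i=1$. Remove $j$ and multiply each remaining $\xi_i$ by $1+c_i\ge1/2$. This preserves (5).

Since $\log(1+c)\ge c-c^2$ for $|c|\le1/2$, the sum $\Phi$ of $\log\xi_i$ over the active indices changes by at least $1-\frac54\ell_j-\log\xi_j$. Conditionally on the past,

$$\mathbb E\,\ell_j\le\frac{2D'}t,\qquad \mathbb E\log\xi_j\le\log\frac M{t-5D'}\le\log\frac Mt+\frac{10D'}t,$$

where the second bound uses Jensen's inequality and (5). Summing over the steps and comparing with integrals,

$$\mathbb E\,\Phi\ge\sum_{t=m+1}^M\Big(1-\log\frac Mt-\frac{13D'}t\Big)\ge(m-13D')\log\frac Mm.$$

Each index survives with probability at least

$$\prod_{t=m+1}^M\Big(1-\frac1{t-5D'}\Big)=\frac{m-5D'}{M-5D'}.$$

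Therefore

$$\mathbb E\sum_{i\notin\mathcal A}z_i\le\frac{(M-m)(M+1)}{M-5D'}\le M-m+6D'.$$

So (6) holds in expectation, and hence for some outcome. ∎

### 4.3 Counting Phase-Space Volume

We now prove Proposition 2.

**Blocks.** To reduce the cost of recording the thinning, we move neurons in groups. Put

$$g=\lceil\kappa^{-1/2}\rceil,\qquad M=\lfloor N/g\rfloor,\qquad \alpha=gd/2.$$

Then $M\ge13D'$ and $\alpha\ge1/(2\sqrt\kappa)\ge1$. Group the first $Mg$ neurons into blocks $W_i\in\mathbb R^{2\alpha}$. The other neurons are held fixed and integrated last.

Let $T_i$ be the sum of $T(w)$ over block $i$, and let $2\alpha z_i$ be the sum of $w^{\mathsf T}\Lambda(S_N)^{-1}w$ over that block. On $\mathcal B$ we have $\sum_iz_i\le M+1$. Apply Lemma 1 with

$$m=\max\{\lceil\theta M\rceil,13D'\},\qquad r=M-m.$$

Since $\sum\log\xi_i\ge\Psi\ge-M$ and $\sum\xi_i=M$, we have $\sum|\log\xi_i|\le3M$.

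**A finite family of thinnings.** Enclose $\xi$ in a box whose sides join consecutive points of $\{e^{k/\alpha}:k\in\mathbb Z\}$. Intersect the box with the affine space

$$\sum_{\mathcal A}\xi_i'T_i=\sum_{i=1}^MT_i. \tag{7}$$

Let $\xi'$ be a vertex of this non-empty polytope, and let $F\subseteq\mathcal A$ index the coordinates lying strictly inside their intervals. The vectors $(T_i)_{i\in F}$ are linearly independent, since otherwise $\xi'$ could be moved in two opposite directions. For $i\in\mathcal A\setminus F$ we have $\xi_i'=e^{k_i/\alpha}$, with $\sum|k_i|\le4\alpha M$.

Define

$$J=\prod_{\mathcal A}(\xi_i')^{\alpha}\Big/\prod_F\xi_i'.$$

We have $|\log\xi'_i-\log\xi_i|\le1/\alpha$ and $\sum_F\log\xi_i'\le\sum_F\xi_i'/e\le M$. Together with (6), these give

$$J\exp\Big(-\alpha\sum_{i\notin\mathcal A}z_i\Big)\ge e^{\alpha\Psi-2M}. \tag{8}$$

Call $\lambda=(\mathcal A,F,(k_i))$ a *type*. The number of vectors in $\mathbb Z^M$ with $\ell_1$ norm at most $4\alpha M$ is at most $e^M\big(\sum_ke^{-|k|/4\alpha}\big)^M\le(9e\alpha)^M$. Hence there are at most $(27e\alpha)^M$ types.

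Let $\mathcal B_\lambda\subseteq\mathcal B$ consist of the configurations for which:

* $(T_i)_{i\in F}$ is linearly independent;
* the values $e^{k_i/\alpha}$ extend to a positive solution of (7), which is then unique;
* this solution satisfies (8).

These measurable sets cover $\mathcal B$.

**Change of variables.** Fix a type and the blocks outside $\mathcal A$. On $\mathcal B_\lambda$, map $W_i$ to $W_i'=\sqrt{\xi_i'}\,W_i$ for $i\in\mathcal A$.

Write $W_i=\sqrt{s_i}\,U_i$ with $|U_i|=1$. Lebesgue measure is proportional to $s_i^{\alpha-1}ds_i\,dU_i$, and $T_i=s_it_i$ with $t_i$ depending only on $U_i$. The map fixes the directions and acts on the squared radii by

$$s_i'=e^{k_i/\alpha}s_i\quad(i\in\mathcal A\setminus F),\qquad s_F'=s_F+t_F^{+}\Big(\sum_{i\notin\mathcal A}T_i-\sum_{\mathcal A\setminus F}(s_i'-s_i)t_i\Big).$$

Here $t_F^+$ is the pseudo-inverse of the matrix with columns $(t_i)_{i\in F}$. For fixed directions, this is an invertible triangular affine map with determinant $\prod_{\mathcal A\setminus F}\xi_i'$. The full map is therefore injective, and it multiplies Lebesgue measure by

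$$\prod_{\mathcal A}(\xi_i')^{\alpha-1}\prod_{\mathcal A\setminus F}\xi_i'=J.$$

By (7), the $N-gr$ retained neurons have the same total statistic $S$ as the original $N$ neurons. They therefore have the same total squared norm, the same $\mathcal L$ and the same $\Lambda$.

Use (8) to insert the factor $J\exp(-\alpha\sum_{i\notin\mathcal A}z_i)$ into the integral over $\mathcal B_\lambda$. Change variables and extend the integral to all configurations. Each of the $gr$ removed neurons now contributes

$$\int(2\pi)^{-d/2}e^{-w^{\mathsf T}\Lambda(S)^{-1}w/2}\,dw=\det\Lambda(S)^{1/2}\le\theta^{d/2}p,$$

because $S$ is determined by the retained neurons. The retained neurons contribute $Z_{N-gr}$. Thus

$$Z_N\,\mathbb P(\mathcal B_\lambda)\le e^{2M-\alpha\Psi}\,\theta^{\alpha r}p^{gr}Z_{N-gr}.$$

Summing over types and using (4) and $27e^3<600$,

$$\mathbb P(\mathcal B)\le e^\gamma(600\alpha)^M\exp\Big(-\alpha\Big[\Psi+r\log\frac1\theta\Big]\Big).$$

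**The exponent.** Put $q=m/M$. Then $\theta\le q\le1$ and $M(q-\theta)\le13D'$, so

$$\Psi+r\log\frac1\theta=M\mathcal I(\theta)-M\int_\theta^q\log\frac t\theta\,dt-13D'\log\frac1q-6D'\ \ge\ M\mathcal I(\theta)-26D'\log\frac e\theta.$$

We also have $Nd/2-\alpha\le\alpha M\le Nd/2$ and $\mathcal I(\theta)\le\log(1/\theta)$. The claimed bound therefore holds with the error

$$27g\kappa\log\frac e\theta+\frac{\log(600\alpha)}\alpha\ \le\ 54\sqrt\kappa\log\frac e\theta+3\sqrt\kappa\log\frac1\kappa\ \le\ \varepsilon(\kappa,\theta).\qquad∎$$

### 4.4 The Cost of an Idle Neuron

It remains to verify (4), which says that extra neurons cannot lower the evidence by much.

**Lemma 2.** *In the setting of Theorem 1(a), $Z_N\ge p^{N-m}Z_m$. In the model (2), $Z_N\ge e^{-\gamma}Z_m$, where $Z_m$ retains the prefactor $\sigma_L/\sqrt N$.*

*Proof.* For the first claim, restrict the integral defining $Z_N$ to configurations whose last $N-m$ neurons are silent.

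For the second, write $f=f_m+\zeta$, where $\zeta$ is the output of the last $N-m$ neurons. Under the prior, $\zeta$ is symmetric and independent of $f_m$. Hence

$$Z_N=\mathbb E_0\Big[e^{-|y-f_m|^2/2\sigma^2}\cosh\Big(\frac{(y-f_m)\cdot\zeta}{\sigma^2}\Big)e^{-|\zeta|^2/2\sigma^2}\Big]\ge Z_m\,\mathbb E_0\,e^{-|\zeta|^2/2\sigma^2}.$$

Given the hidden weights, $\zeta$ is Gaussian with a covariance $C$ satisfying $\mathbb E_0C\preceq Q_0$. The last expectation equals $\mathbb E_0\det(I_n+C/\sigma^2)^{-1/2}$, which is at least $e^{-\gamma}$ by Jensen's inequality. ∎

**Proof of Theorem 1.** Take $T(w)=\big(ww^{\mathsf T},\phi(Xw)\phi(Xw)^{\mathsf T}\big)$. Since $d\le n$, we may use $D=n(n+1)$. Almost surely $\tilde\Sigma$ is invertible, so in (a) we may assume $p>0$. Lemma 2 gives (4), with $\gamma=0$ in case (a) and $p=1$ in case (b).

Set $\Lambda=\tilde\Sigma$ when $0<\det\tilde\Sigma\le\theta^dp^2$, and $\Lambda=\theta p^{2/d}I_d$ otherwise. This is a function of $S_N$. Since $\sum_jw_j^{\mathsf T}\tilde\Sigma^{-1}w_j=Nd$, the event in the theorem lies in $\mathcal B$ up to a null set. Proposition 2 completes the proof. ∎

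# Supplementary Information

## 1 Bounds on the Silence Probability

Let $n\ge2$, and suppose that $e\cdot x_\mu\ge c|x_\mu|$ for all $\mu$. Write $w=-te+w^\perp$, where $t$ is a standard Gaussian independent of $w^\perp$.

By a union bound, with probability at least $1/2$ we have $w^\perp\cdot x_\mu\le\sqrt{2\log n}\,|x_\mu|$ for every $\mu$. If also $t\ge\sqrt{2\log n}/c$, the neuron is silent. Hence $\log(1/p)=O(c^{-2}\log n)$.

After a ReLU layer, $\tilde Q$ has non-negative entries. By Slepian's inequality [17], a centered Gaussian vector with non-negative covariances satisfies $\Pr\{h\le0\}\ge\prod_\mu\Pr\{h_\mu\le0\}$. Thus $p\ge2^{-n}$, and $p^{2/d}\ge1/4$ when $d=n$.

## 2 Necessity of Quadratic Width

We prove Proposition 1 with the bipartite construction familiar from completely positive matrices. A related $n^2/4$ lower bound appears in [13].

Take the inputs $e_0+te_\mu$, for $t\in\{-1,1,2\}$ and $1\le\mu\le2q$. Section 1 applies with $c=1/\sqrt5$. Write $\varphi(t,\mu)=\max\{w_0+tw_\mu,0\}$ for the activations of a neuron $w$. Let $G^*$ be the matrix $G$ of the $q^2$ neurons $e_\mu+e_\nu$ with $\mu\le q<\nu$.

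We claim that configurations of $N=q^2$ neurons with $G$ sufficiently close to $G^*$ form a bounded set. If not, take a sequence with $G\to G^*$ and norm tending to infinity. Its activations are bounded, so along a subsequence they converge to a non-negative factorization of $G^*$ with $q^2$ terms.

Consider the entries with $t=1$. The zeros of $G^*$ prevent a limiting neuron from being active at two indices on the same side of the bipartition. Each of the $q^2$ opposite pairs must be covered by some neuron. Hence every neuron covers exactly one pair, and has $\varphi(1,\mu)>0$ for some $\mu$ in the limit.

The quantity $\sum_j[\varphi_j(2,\mu)-2\varphi_j(1,\mu)]^2$ is linear in $G$ and vanishes at $G^*$. So that neuron also has $\varphi(2,\mu)=2\varphi(1,\mu)>0$ in the limit. Far along the subsequence it follows that

$$w_0=2\varphi(1,\mu)-\varphi(2,\mu)\to0,\qquad |w_\nu|\le|w_0|+\varphi(1,\nu)+\varphi(-1,\nu)\quad\text{for all }\nu.$$

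The weights are therefore bounded, a contradiction.

Let $\mathcal U$ be an open neighborhood of $G^*$ with bounded preimage, and let $\mathcal L$ be the indicator of $\rho^2\mathcal U$. The preimage is open and non-empty, so $Z_N>0$. By homogeneity, $V\le\operatorname{Tr}\tilde\Sigma/d\le C\rho^2$ almost surely. Taking $\rho$ small proves the proposition. ∎

## 3 Proof of Theorem 2

Treat $u_j=(w_j,a_j)\in\mathbb R^{d+1}$ as a neuron, with $T(u)=(a\,\phi(Xw),|u|^2)$. Then $D=n+1$, so $\kappa\to0$. Lemma 2 gives (4) with $p=1$. Its case $m=0$ gives $Z_N\ge e^{-\gamma-|y|^2/2\sigma^2}$.

Put

$$R=\frac{2|y|^2}{N\sigma^2}+2(d+1)\big(1+\mathcal I(\theta)\big).$$

The likelihood is at most $1$, so a Chernoff bound under the prior yields

$$\mathbb P\Big(\sum_j|u_j|^2>NR\Big)\le Z_N^{-1}\,2^{N(d+1)/2}e^{-NR/4}\le e^{\gamma-Nd\,\mathcal I(\theta)/2}.$$

Let $\Lambda$ equal $\theta$ on $E$ and $R/(k+1)$ on the orthogonal complement of $E$ in $\mathbb R^{d+1}$. If $v_E\le\theta$ and $\sum_j|u_j|^2\le NR$, then $\sum_ju_j^{\mathsf T}\Lambda^{-1}u_j\le N(d+1)$. The hypotheses imply

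$$\theta':=(\det\Lambda)^{1/(d+1)}=\theta\Big(\frac R{\theta(k+1)}\Big)^{(k+1)/(d+1)}\longrightarrow\theta.$$

Apply Proposition 2 in dimension $d+1$ with $\theta'$, and add the two bounds. ∎

## 4 Proof of Theorem 3

### 4.1 Realizing a Given Covariance

Define

$$g_0(w)=\sqrt{\big(|w|^2-w^{\mathsf T}\Lambda^{-1}w\big)_+}.$$

This function is even, continuous and homogeneous of degree one, and it is less than $1$ on the unit sphere. Moreover,

$$e^{-|w|^2/2+g_0(w)^2/2}=\max\big\{e^{-|w|^2/2},\,e^{-w^{\mathsf T}\Lambda^{-1}w/2}\big\}.$$

The maximum lies between its second argument and the sum of both arguments. Hence the normalized density has a second moment $\Sigma_0$ with $\Lambda/(1+\eta)\preceq\Sigma_0\preceq\Lambda+\eta I_d$.

An even signed measure on the sphere that annihilates every function $w\mapsto|w\cdot x|$ is zero [18]. By the Hahn–Banach theorem, these functions span a dense subspace of the even continuous functions. Since $|t|=\phi(t)+\phi(-t)$, we can approximate $g_0$ uniformly on the sphere by a finite sum

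$$g(w)=\sum_\mu\delta_\mu\phi(w\cdot x_\mu),\qquad |x_\mu|=1.$$

Adding points with $\delta_\mu=0$ makes the inputs span $\mathbb R^d$. For a close enough approximation, $|g|<1$ on the sphere, and the probability measure

$$\rho(dw,da)\propto e^{-|w|^2/2-a^2/2+a\,g(w)}\,dw\,da$$

has Gaussian tails. Its $w$-marginal is proportional to $e^{-|w|^2/2+g^2/2}$. By dominated convergence, its second moment $\Sigma$ can be made to lie between $(1-\epsilon)\Sigma_0$ and $(1+\epsilon)\Sigma_0$.

Set $\bar f=\mathbb E_\rho[a\,\phi(Xw)]$, and choose the labels $y=\bar f+\delta$. Expanding the square in (2) shows that the posterior is proportional to

$$e^{-N|f-\bar f|^2/2}\,\rho^{\otimes N}.$$

Under $\rho^{\otimes N}$, the mean of $N|f-\bar f|^2$ does not depend on $N$. By Jensen's inequality the normalizing constant is bounded below, so the posterior is at most a constant times $\rho^{\otimes N}$. The law of large numbers gives $\tilde\Sigma\to\Sigma$, which proves (a).

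### 4.2 Limiting Spectra

Suppose that $\int\log\lambda\,d\nu\ge0$. Take the eigenvalues of $\Lambda_d$ from a typical independent sample of $\nu$. By the strong law, their empirical distribution, mean and mean logarithm converge to those of $\nu$.

Multiplying $\Lambda_d$ by suitable scalars tending to $1$, we can arrange that $\det\Lambda_d\to\infty$. Apply (a) with $\epsilon\to0$. Since $\gamma$ does not depend on $N$, taking $N$ large enough for each $d$ shows that $\nu$ is attainable.

Conversely, suppose that $\nu$ is attainable and $\int\log\lambda\,d\nu<0$. Let $\psi_H$ be the logarithm clipped to $[-\log H,\log H]$. Since $\log\lambda\le\psi_H(\lambda)+\lambda/H$,

$$\log V\le\frac1d\operatorname{Tr}\psi_H(\tilde\Sigma)+\frac{\operatorname{Tr}\tilde\Sigma}{Hd}.$$

For large fixed $H$, the right side is eventually below a negative constant with probability at least $1/2$. This contradicts Theorem 1(b). ∎

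## 5 Proof of Theorem 4

We reduce the posterior to a few order parameters per neuron, as in the statistical mechanics of teacher–student models (see e.g. [19]). Put $u=w\cdot w^*/c$ and $s=|w^\perp|^2$ for a neuron, and $z=x\cdot w^*/c$ for an input. Define

$$\mathcal C(a,u,s)=\frac{a^2}{\tau^2}+u^2+\mathcal I(s),\qquad b=\frac u{\sqrt{1+2s}}.$$

Averaging $\operatorname{erf}(w\cdot x)$ over $x^\perp$ gives $\operatorname{erf}(bz)$. For a probability measure $\nu$ on triples $(a,u,s)\in\mathbb R^2\times(0,\infty)$, write

$$\mathcal E(\nu)=\int\mathcal C\,d\nu,\qquad F_\nu(z)=\int a\operatorname{erf}(bz)\,d\nu.$$

On $\{|b|=c\}$ we have $u^2+\mathcal I(s)=c^2(1+2s)+\mathcal I(s)$. Its unique minimizer and its minimum are

$$s_*=\frac1{1+2c^2},\qquad C_*=c^2+\log(1+2c^2).$$

The number $q_*$ is the unique minimizer of $1/(q\tau^2)+qC_*$ on $(0,1]$. Call the minimum value $\mathcal E_*$.

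### 5.1 The Variational Problem

**Lemma 3.** *For each $\epsilon>0$ there is an $\eta\in(0,1)$ such that $\mathcal E(\nu)\le\mathcal E_*+\eta$ and $\mathbb E_z[F_\nu(z)-\operatorname{erf}(cz)]^2\le\eta$ together imply $|\int s\,d\nu-v_*|\le\epsilon$.*

*Proof.* Otherwise take counterexamples $\nu_i$ with $\eta\to0$. The function $\mathcal C$ has compact sublevel sets, so a subsequence converges weakly to some $\nu$ with $\mathcal E(\nu)\le\mathcal E_*$. The variable $a$ is uniformly integrable, so $F_{\nu_i}\to F_\nu$ pointwise. Hence $F_\nu(z)=\operatorname{erf}(cz)$.

Let $\omega$ be the image of the signed measure $a\operatorname{sgn}(b)\,d\nu$ under $|b|$, restricted to $(0,\infty)$. Differentiating at $z>0$ gives

$$\int t\,e^{-t^2z^2}\,d\omega(t)=c\,e^{-c^2z^2}.$$

By uniqueness of the Laplace transform, $\omega$ is the unit mass at $c$.

Let $q=\nu\{|b|=c\}$. By Cauchy–Schwarz, the integral of $a^2$ over this set is at least $1/q$. Therefore

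$$\mathcal E(\nu)\ge\frac1{q\tau^2}+qC_*\ge\mathcal E_*.$$

Equality must hold throughout. Thus $q=q_*$, with $s=s_*$ on $\{|b|=c\}$ and $s=1$ elsewhere, so $\int s\,d\nu=v_*$.

We also obtain $\mathcal E(\nu_i)\to\mathcal E(\nu)$, so $\mathcal C$ is uniformly integrable. So is $s$, because $s\le2\mathcal I(s)+2$. Hence $\int s\,d\nu_i\to v_*$, a contradiction. ∎

### 5.2 Concentration of the Posterior

Now let $\nu$ be the empirical measure of the neurons, and write $\mathcal E=\mathcal E(\nu)$. The likelihood is $e^{-\beta Nd\hat R/2}$, where $\hat R$ is the training mean square error.

**Evidence.** Draw independent trial neurons as follows. With probability $1-q_*$, use the prior. Otherwise take independent

$$a\sim\mathcal N(1/q_*,\tau^2/d),\qquad u\sim\mathcal N(u_*,1/d),\qquad w^\perp\sim\mathcal N(0,s_*I_{d-1}/d),$$

where $u_*=c\sqrt{1+2s_*}$. By convexity, the relative entropy with respect to the prior is at most $d\mathcal E_*/2$ per neuron.

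The trial output at $x$ has variance $O(1/N)$ and mean

$$\operatorname{erf}\Big(\frac{u_*z}{\sqrt{1+2(z^2+s_*|x^\perp|^2)/d}}\Big).$$

This mean tends to $\operatorname{erf}(cz)$ in $L^2$. So the trial average of $\hat R$ tends to zero in probability over the data. The Gibbs variational inequality then gives

$$Z_N\ge e^{-Nd(\mathcal E_*+o(1))/2}.$$

**Upper bound.** Under the prior, $s$ has density $c_d\,s^{-3/2}e^{-d\mathcal I(s)/2}$, with $c_d=O(\sqrt d)$ by Stirling's formula. Hence, for fixed $t\in(0,1)$ and large $d$,

$$\mathbb E_0\,e^{tNd\mathcal E/2}\le(C_t\sqrt d)^N=e^{o(Nd)}.$$

On the event $\mathcal E+\beta\hat R>\mathcal E_*+\eta$, the likelihood is at most $e^{tNd(\mathcal E-\mathcal E_*-\eta)/2}$. Choose $t$ with $t(\mathcal E_*+\eta)>\mathcal E_*$. Dividing by $Z_N$ shows that, with posterior probability tending to one,

$$\mathcal E+\beta\hat R\le\mathcal E_*+\eta. \tag{9}$$

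**From training error to test error.** On (9), $\frac1N\sum_j|a_j|$ is bounded by a constant. So $f$ lies in a fixed multiple of the convex hull of the class $\{\operatorname{erf}(w\cdot x):w\in\mathbb R^d\}$.

This class is bounded by $1$ and has VC-subgraph dimension $O(d)$, so its Rademacher complexity is $O(\sqrt{d/n})$ [20]. Passing to the convex hull preserves that complexity, and composing with a Lipschitz loss multiplies it by at most a constant [21]. By symmetrization, $\hat R$ therefore differs from the test error by $o(1)$ in probability, uniformly on (9).

Jensen's inequality in $x^\perp$ now gives

$$\mathbb E_z[F_\nu(z)-\operatorname{erf}(cz)]^2\le\frac{\mathcal E_*+1}\beta+o(1).$$

Take $\beta_0=2(\mathcal E_*+1)/\eta$. Since $v=\int s\,d\nu$, Lemma 3 completes the proof. ∎
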